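# Distributed Sparse Learning Below the Local Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the EDSL algorithm of Wang, Kolar, Srebro and Zhang, a master machine repeatedly solves a shifted $\ell_1$ regularized problem on its own $n$ observations. Existing guarantees require the master to hold enough data to estimate an $s$-sparse vector in $\mathbb R^p$ by itself. We ask whether this is necessary, and show that it is not. If the penalty decreases slowly, the unmodified update attains the centralized error with $n$ of order $s$, for smooth convex losses including the logistic loss. Up to a logarithmic factor, it takes $1+\sqrt{s\log p/n}$ rounds, and we prove a corresponding lower bound. For Gaussian regression we locate two sharp thresholds. First, $(6+4\sqrt2+\varepsilon)s$ observations suffice, and below $(6+4\sqrt2)s$ the iteration is unstable even when the support is known. Second, when the penalty is divided by $1+\eta$ in each round, an isotropic model has a phase transition at $n=2\eta^2s\log p$, in place of the lasso threshold $2s\log p$.

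## 1 Introduction

We consider estimating a minimizer $\beta^*\in\mathbb R^p$ of the risk
$$R(\beta)=\mathbb E\,\ell(y,\langle \mathbf x,\beta\rangle),\tag{1.1}$$
where $\ell$ is convex in its second argument and $\beta^*$ has support $S$ of size $s\ge1$. There are $N=mn$ independent observations, with $n$ on each of $m$ machines. The first machine is the master.

The EDSL algorithm (Wang et al., 2017), also studied as a surrogate likelihood method by Jordan et al. (2019), uses the other machines only for gradients. The master adds a linear correction to its own empirical loss and minimizes the result with an $\ell_1$ penalty. All curvature therefore comes from the master's data, and the analysis assumes restricted strong convexity of the master's loss. For Gaussian designs this assumption fails when $n\ll s\log(p/s)$. In that regime the local lasso does not recover $\beta^*$, and the shifted objective can be unbounded below.

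Must the master be able to solve the sparse problem alone? A single round suggests so: we show that when $n\ll s\log p$, one round started at $\beta^*$ itself can return an estimate no better than zero. The algorithm nevertheless succeeds in this regime. It has to stay close to the regularization path, and a slowly decreasing penalty keeps it there.

**Notations.** We write $\|v\|_M=(v^\top Mv)^{1/2}$ and $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|Z|^q)^{1/q}$. The empirical losses of the master and of the full sample are $\mathcal L_1$ and $\mathcal L$. The full design and response are $\mathbf X\in\mathbb R^{N\times p}$ and $\mathbf y$, and the master holds their first $n$ rows, $\mathbf X_1$ and $\mathbf y_1$. Superscripts on a design matrix select columns. We assume $p\ge3$. In asymptotic statements, "with high probability" means with probability tending to one.

### 1.1 Overview of main results

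Let the penalty decrease geometrically from $\overline\lambda$ to the centralized level $\underline\lambda$, and put $\Lambda=\log(\overline\lambda/\underline\lambda)$.

- **General losses.** For subgaussian designs, EDSL attains the centralized $\ell_1$ and $\ell_2$ rates once $n$ exceeds a constant multiple of the sparsity of the population regularization path (Theorem 3.4). For well-conditioned linear and logistic regression, this means $n\gtrsim s$.
- **Sample size.** For Gaussian regression under irrepresentability, $n\ge(6+4\sqrt2+\varepsilon)s$ suffices, and the iterates equal those of an algorithm that knows $S$ (Theorem 4.3). This constant is the exact stability threshold (Proposition 5.1).
- **Rounds.** On an isotropic instance, every nonincreasing schedule started from zero needs $(1-o(1))\sqrt{2s\log p/n}$ rounds, even if it is chosen after seeing the data (Theorem 5.2). For geometric schedules we find the critical decay rate, including its constant (Corollary 5.3).

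| Approach | Rows used by the master | Rounds |
|---|---|---|
| EDSL (Wang et al., 2017) | $s^2\log p$ | $\log m$ |
| Iterative Hessian sketch with an $\ell_1$ constraint (Pilanci and Wainwright, 2016) | $s\log(ep/s)$, redrawn each round | logarithmic |
| EDSL, this paper | $s$ | $\big(1+\sqrt{s\log p/n}\big)\Lambda$ |

Table 1: Orders of the resources that suffice for the centralized rate in well-conditioned sparse linear regression.

### 1.2 Related Work

The shifted objective comes from DANE (Shamir et al., 2014). Its sparse versions (Wang et al., 2017; Jordan et al., 2019) and their truncated or cardinality constrained variants (Ren and Haupt, 2017; Liu et al., 2019) are analyzed under restricted curvature of the local loss. Wang et al. ask whether their requirement $n\gtrsim s^2\log p$ can be reduced. Our question concerns the range below $s\log p$, where that curvature is absent. The closest guarantee is for the iterative Hessian sketch (Pilanci and Wainwright, 2016), whose size is governed by the Gaussian width of a tangent cone. We replace the cone by a small sublevel set, whose relative width has no factor $\sqrt{\log p}$.

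Small local samples can also be handled by changing the algorithm. Fan et al. (2023) add a proximal term, and Lu et al. (2024) add one adaptively after observing divergence of the undamped update. First-order methods need no local sample size at all (Xiao and Zhang, 2013; Lin and Xiao, 2015; Maros et al., 2022). They take fewer rounds than EDSL on well-conditioned problems with $n\ll s\log p$. Their bounds depend on the largest restricted eigenvalue, however, and Theorem 4.3 does not.

Several ingredients are borrowed. Geometric continuation in the penalty was analyzed by Xiao and Zhang (2013), and approximate following of the lasso path by Mairal and Yu (2012). Our induction resembles that of short-step interior point methods. Lemma 4.1 is a counting argument in the style of Zhang and Huang (2008). Theorem 4.3 applies the primal-dual witness of Wainwright (2009), who established the lasso threshold $2s\log(p-s)$, to a whole trajectory. The role of the Wishart edges in fixed-sketch iterations is known for unpenalized least squares (Lacotte and Pilanci, 2020). The lower bounds use the inradius estimate of Gluskin (1989), which Lecué and Shang (2026) also use to study the lasso with a small penalty.

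## 2 Methodology

Given $\widehat\beta_t$, one round of communication provides $\nabla\mathcal L(\widehat\beta_t)$. The master then computes
$$\widehat\beta_{t+1}\in\arg\min_\beta\ \mathcal L_1(\beta)+\big\langle\nabla\mathcal L(\widehat\beta_t)-\nabla\mathcal L_1(\widehat\beta_t),\beta\big\rangle+\lambda_{t+1}\|\beta\|_1.\tag{2.1}$$
This is the EDSL update, without damping, screening or momentum. We specify only the starting point and the penalties.

> **Algorithm 1: EDSL with a geometric schedule.**
>
> **Input:** $\overline\lambda\ge\underline\lambda>0$ and $\eta>0$.
>
> Set $\widehat\beta_0=0$, $\ \lambda_t=\overline\lambda(1+\eta)^{-t}$ and $T=\lfloor\Lambda/\log(1+\eta)\rfloor$.
>
> For $t=0,\dots,T-1$, collect the gradients at $\widehat\beta_t$ and solve (2.1).
>
> **Output:** $\widehat\beta_T$.

The zero start is the local estimator with a large penalty. For the squared loss, the objective in (2.1) equals, up to a constant,
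$$\frac1{2n}\|\mathbf X_1(\beta-\widehat\beta_t)\|_2^2+\langle\nabla\mathcal L(\widehat\beta_t),\beta\rangle+\lambda_{t+1}\|\beta\|_1.\tag{2.2}$$

The following heuristic explains the choice of $\eta$. In (2.2), the master's design acts only on the increment $d=\beta-\widehat\beta_t$. It perturbs the gradient on inactive coordinates by about $\|d\|_2\sqrt{2\log p/n}$, which is harmless if it stays below $\lambda$. Along the path $\|d\|_2\approx\eta\lambda\sqrt s$, which leads to the condition $n>2\eta^2s\log p$.

## 3 Theoretical Results

This section gives the guarantee for general losses. All proofs are in the Appendix. Let $\Sigma=\mathbb E\,\mathbf x\mathbf x^\top$ and $F_\lambda=R+\lambda\|\cdot\|_1$. Let $\beta^\lambda$ minimize $F_\lambda$, with $\beta^0=\beta^*$. The assumptions concern only the population.

**Assumption 3.1.** *The risk is finite, and the derivative $\ell'$ in the second argument is $L$-Lipschitz. We have $\Sigma_{jj}\le1$ for all $j$, $\Sigma\succeq\kappa I$ with $\kappa>0$, and $\|\langle\mathbf x,v\rangle\|_{\psi_2}\le K\|v\|_\Sigma$ for all $v$. Also $\|\ell'(y,\langle\mathbf x,\beta^*\rangle)\|_{\psi_2}\le\sigma$, where $\sigma>0$.*

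**Assumption 3.2.** *There are $\mu>0$ and $\bar r\in[\sigma,\infty]$ with $\mu\bar r^2\ge4(R(0)-R(\beta^*))$ such that, for all $\lambda\ge0$ and $\|v\|_\Sigma\le\bar r$,*
$$R(\beta^\lambda+v)-R(\beta^\lambda)-\langle\nabla R(\beta^\lambda),v\rangle\ge\frac\mu2\|v\|_\Sigma^2.$$

**Assumption 3.3.** *There are $k\ge s$ and $\gamma\in(0,1]$ such that, for every $\lambda>0$, the set*
$$W_\lambda=\{j:|\nabla_jR(\beta^\lambda)|>(1-\gamma)\lambda\}$$
*has at most $k$ elements.*

The set $W_\lambda$ contains the support of $\beta^\lambda$ and may change with $\lambda$. Section 4 verifies the last two assumptions in standard models. No lower bound on the nonzero coefficients is needed.

**Theorem 3.4.** *Under Assumptions 3.1–3.3, there are $c\in(0,1]$ and $C$, depending only on $L,K,\mu$, for which the following holds. Put $\nu=\min\{cn,k\log p\}$. Suppose that $\overline\lambda\ge\|\nabla R(0)\|_\infty$ and*
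$$n\ge\frac kc,\qquad N\ge\frac{Cs\log p}{\gamma^2\kappa},\qquad\underline\lambda\ge\frac{C\sigma}\gamma\sqrt{\frac{\log p}N},\qquad\eta\le\frac\gamma4\sqrt{\frac{\kappa\nu}{k\log p}}.$$
*Then, with probability at least $1-6Te^{-\nu}$, every subproblem in Algorithm 1 has a minimizer, and for any choice of minimizers*
$$\|\widehat\beta_T-\beta^*\|_2\le\frac{C\sqrt k\,\underline\lambda}\kappa,\qquad\|\widehat\beta_T-\beta^*\|_1\le\frac{Ck\,\underline\lambda}\kappa.$$

With the largest permitted $\eta$, the number of rounds satisfies
$$T\lesssim\frac{\Lambda}{\gamma\sqrt\kappa}\Big(1+\sqrt{\frac{k\log p}n}\Big).$$
The dimension affects the required $n$ only through the term $\log T$ needed for a small failure probability, hence through $\log\log p$. Theorem 4.3 has no such term.

### 3.1 Sketch of Proof

We work under the hypotheses of Theorem 3.4, which give $k\le\nu\le n$ and $\eta\le1/4$. Define
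$$\Delta_\lambda(\beta)=F_\lambda(\beta)-F_\lambda(\beta^\lambda),\qquad r_\lambda=\min\Big\{\bar r,\ \frac{\gamma\lambda}\mu\sqrt{\frac\nu{\log p}}\Big\},$$
$$\mathcal K_\lambda=\{v:\Delta_\lambda(\beta^\lambda+v)\le\mu r_\lambda^2/2\}.$$
The gap $\Delta_\lambda$ grows linearly in the coordinates outside $W_\lambda$. As a result, $\mathcal K_\lambda$ is no wider than a ball of dimension $O(\nu)$.

**Lemma 3.5.** *Every $v\in\mathcal K_\lambda$ satisfies $\|v\|_\Sigma\le r_\lambda$ and $\|v_{W_\lambda^c}\|_1\le\frac12r_\lambda\sqrt{\nu/\log p}$. For $g\sim\mathcal N(0,I_p)$,*
$$\mathbb E\sup_{v\in\mathcal K_\lambda}\langle g,\Sigma^{1/2}v\rangle\le2r_\lambda\sqrt\nu.$$

The next lemma controls the effect of lowering the penalty.

**Lemma 3.6.** *We have $\|\beta^\lambda-\beta^*\|_\Sigma\le\min\{\bar r,(2\lambda/\mu)\sqrt{s/\kappa}\}$. For $0<h<\lambda$ and every $\beta$,*
$$\Delta_{\lambda-h}(\beta)\le2\Delta_\lambda(\beta)+\min\Big\{\frac{4kh^2}{\mu\kappa},\frac{\mu\bar r^2}4\Big\}.$$

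On the set $\mathcal K_\lambda$, the master's objective is uniformly close to $F_\lambda$ up to an additive constant. Convexity then rules out minimizers anywhere else.

**Lemma 3.7.** *Fix $\lambda\ge\underline\lambda$. With probability at least $1-6e^{-\nu}$, the following holds for every current point $\beta$ with $\Delta_\lambda(\beta)\le\mu r_\lambda^2/2$. Problem (2.1) with penalty $\lambda$ has a minimizer, and every minimizer $\beta^+$ satisfies $\Delta_\lambda(\beta^+)\le\mu r_\lambda^2/32$.*

The theorem follows by alternating Lemmas 3.6 and 3.7.

## 4 Illustrative Examples

An upper bound on the spectrum of $\Sigma$ is one way to verify Assumption 3.3.

**Lemma 4.1.** *If Assumptions 3.1 and 3.2 hold and $\Sigma\preceq\phi I$, then Assumption 3.3 holds with $\gamma=1/2$ and $k=16L^2\phi s/(\mu^2\kappa)$.*

### 4.1 Sparse Linear Regression

The squared loss has $L=1$ and satisfies Assumption 3.2 with $\mu=1$ and $\bar r=\infty$. Theorem 3.4 and Lemma 4.1 therefore give the following.

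**Corollary 4.2.** *Suppose Assumption 3.1 holds for the squared loss and $\Sigma\preceq\phi I$. Let $\overline\lambda\ge\|\nabla R(0)\|_\infty$. With suitable constants depending on $K,\kappa,\phi$, let*
$$n\gtrsim s,\qquad N\gtrsim s\log p,\qquad\underline\lambda\asymp\sigma\sqrt{\frac{\log p}N},\qquad\eta\asymp\min\Big\{1,\sqrt{\frac n{s\log p}}\Big\}.$$
*Then $T\lesssim(1+\sqrt{s\log p/n})\Lambda$, and with probability at least $1-6Te^{-\min\{cn,\,s\log p\}}$,*
$$\|\widehat\beta_T-\beta^*\|_2\lesssim\sigma\sqrt{\frac{s\log p}N},\qquad\|\widehat\beta_T-\beta^*\|_1\lesssim\sigma s\sqrt{\frac{\log p}N}.$$

For Gaussian data we can identify the constants. Consider the model
$$\mathbf y=\mathbf X\beta^*+\xi,\qquad\text{rows of }\mathbf X\text{ i.i.d. }\mathcal N(0,\Sigma),\qquad\xi\sim\mathcal N(0,\sigma^2I_N),\tag{4.1}$$
with $\xi$ independent of $\mathbf X$. In place of Assumptions 3.1–3.3, suppose that for fixed $\kappa,\gamma\in(0,1]$,
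$$\max_j\Sigma_{jj}\le1,\qquad\Sigma_{SS}\succeq\kappa I,\qquad\max_{j\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le1-\gamma.\tag{4.2}$$
We take limits in which the full sample is above the recovery threshold and the master's sample is below it:
$$s\to\infty,\qquad s/n\to\rho\in[0,1),\qquad n=o(s\log p),\qquad s\log p=o(N).\tag{4.3}$$
Put $a=1-\sqrt\rho$. Then $2a-1/a>0$ exactly when $\rho<\rho_*:=1/(6+4\sqrt2)$.

**Theorem 4.3.** *Assume (4.1)–(4.3) with $\rho<\rho_*$, and fix $\varepsilon\in(0,1)$. Let the deterministic inputs of Algorithm 1 satisfy $\mathbb P(\|\nabla\mathcal L(0)\|_\infty\le\overline\lambda)\to1$, $\log T=o(\log p)$, and*
$$\eta\sqrt{\frac{2s\log p}{\kappa n}}\le(1-\varepsilon)\,\gamma\Big(2a-\frac1a\Big),\qquad\underline\lambda\ge\frac{4\sigma}{\varepsilon\gamma}\sqrt{\frac{\log p}N}.\tag{4.4}$$
*Then, with high probability, every subproblem has a unique minimizer, which is supported in $S$, and*
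$$\|\widehat\beta_T-\beta^*\|_2=O(\sqrt s\,\underline\lambda),\qquad\|\widehat\beta_T-\beta^*\|_1=O(s\,\underline\lambda).$$

**Remark 1.** With $n=12s$, the theorem gives $O(\Lambda\sqrt{\log p})$ rounds. This does not depend on the largest eigenvalue of $\Sigma_{SS}$, which can be of order $s$ under (4.2). The standard bound for accelerated proximal gradient on such designs is of order $\sqrt s$ times a logarithm.

### 4.2 Sparse Logistic Regression

The loss $\ell(y,u)=\log(1+e^{-yu})$, with $y\in\{-1,1\}$, has $L=1/4$, and we may take $\sigma=1$.

**Corollary 4.4.** *Suppose Assumption 3.1 holds for the logistic loss, $\Sigma\preceq\phi I$, and $\|\beta^*\|_\Sigma\le B_*$. Then Corollary 4.2 holds for this loss, with constants that also depend on $B_*$.*

This guarantee holds from the zero start, with no need for an accurate initial estimate.

## 5 Lower Bounds

A unique minimizer of (2.1) has at most $n$ nonzero entries. Otherwise some vector in $\ker\mathbf X_1$ is supported in its support, and the objective is locally affine along that vector. So $n$ must be of order $s$ for such an iterate to approximate a vector with $s$ entries of equal magnitude. The next result shows that the constant in Theorem 4.3 is the threshold for stability.

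**Proposition 5.1.** *Assume (4.1)–(4.3) with $\rho>\rho_*$. With high probability there are $\theta<-1$ and $v\ne0$, supported in $S$, with the following property. Let $\widehat\beta$ be a centralized lasso solution with penalty $\lambda$, support $S$, and $\|\nabla_{S^c}\mathcal L(\widehat\beta)\|_\infty<\lambda$. Then for all sufficiently small $|\delta|$, one round with penalty $\lambda$ maps $\widehat\beta+\delta v$ to $\widehat\beta+\theta\delta v$. The same holds if (2.1) is restricted to $S$.*

For the number of rounds, take model (4.1) with $\Sigma=I$, $\sigma=1$ and $|\beta_j^*|=s^{-1/2}$ on $S$. Suppose that
$$s\to\infty,\qquad s\le n=o(s\log p),\qquad s\log^2p=o(N),\qquad\log N=o(\log p).\tag{5.1}$$
By Bernstein's inequality, $\|\nabla\mathcal L(0)+\beta^*\|_\infty=O(\sqrt{\log p/N})$ with high probability. We can therefore fix a deterministic $\overline\lambda=(1+o(1))s^{-1/2}$ that exceeds $\|\nabla\mathcal L(0)\|_\infty$ with high probability. Given a constant $C_0$, call $\beta$ *accurate* if
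$$\|\beta-\beta^*\|_2\le C_0\sqrt{s\log p/N}\quad\text{and}\quad\|\beta-\beta^*\|_1\le C_0s\sqrt{\log p/N}.$$

**Theorem 5.2.** *In this setting, for any fixed $C_0$, the following holds with high probability, simultaneously for all $T$, all positive penalties and all choices of minimizers in (2.1). If $\widehat\beta_0=0$ and $\widehat\beta_T$ is accurate, then*
$$\sqrt{\frac n{2\log p}}\sum_{t=1}^T\lambda_t+\frac{2T}m\ge1-o(1).\tag{5.2}$$
*In particular, if the penalties are nonincreasing, or are all at most $\overline\lambda$, then*
$$T\ge(1-o(1))\sqrt{\frac{2s\log p}n}.\tag{5.3}$$
*If $\widehat\beta_0$ is instead a local lasso solution with any positive penalty, and $\lambda_t\le\overline\lambda$ for $t\ge1$, then (5.3) holds with $1/4-o(1)$ in place of $1-o(1)$.*

For geometric schedules the upper and lower bounds meet.

**Corollary 5.3.** *In the same setting, suppose also that $s=o(n)$. Fix $\alpha,C_1>0$ and run Algorithm 1 with*
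$$\eta=\alpha\sqrt{\frac n{2s\log p}},\qquad\underline\lambda=C_1\sqrt{\frac{\log p}N},$$
*so that*
$$T=\frac{1+o(1)}\alpha\sqrt{\frac{s\log p}{2n}}\,\log\frac N{s\log p}.$$

1. *If $\alpha<1$ and $C_1\ge4/(1-\alpha)$, then for some constant $C_0$, with high probability all subproblems have minimizers and $\widehat\beta_T$ is accurate.*
2. *If $\alpha>1$, then for every $C_0$, with high probability the run produces no accurate iterate.*

Finally, no one-step contraction toward $\beta^*$, such as Theorem 3.3 in the arXiv version of Wang et al. (2017), can explain these results.

**Proposition 5.4.** *In the setting of Theorem 5.2, the following holds with high probability. If $\widehat\beta_t=\beta^*$ and $\lambda_{t+1}\ge2\|\nabla\mathcal L(\beta^*)\|_\infty$, then $\|\widehat\beta_{t+1}-\beta^*\|_2\ge(1-o(1))\|\beta^*\|_2$.*

## 6 Conclusion and Discussion

The master in EDSL needs enough data to approximate the curvature on the nearly active coordinates, but it does not need enough to find them. Slowing the penalty schedule moves the factor $\log p$ from the local sample size into the number of rounds, where it appears under a square root.

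The lower bounds concern the update (2.1), not all distributed protocols. For schedules that are not geometric, (5.3) is smaller than our upper bound by a factor of order $\log(N/(s\log p))$, and we do not know which is correct. Proposition 5.1 establishes instability, and does not exclude a finely tuned schedule that succeeds with $s<n<(6+4\sqrt2)s$.

## A Appendix

### A.1 Proof of Lemma 3.5

Let $D(v)$ denote the left side of the inequality in Assumption 3.2. Optimality of $\beta^\lambda$, applied coordinate by coordinate, gives $\Delta_\lambda(\beta^\lambda+v)\ge D(v)$ for $\lambda\ge0$. For $\lambda>0$ it gives
$$\Delta_\lambda(\beta^\lambda+v)\ge D(v)+\gamma\lambda\|v_{W_\lambda^c}\|_1.$$
The function $D$ is convex and $D(0)=0$. If $0<r\le\bar r$ and $\|v\|_\Sigma>r$, it follows that $D(v)\ge(\|v\|_\Sigma/r)\,\mu r^2/2$. Hence
$$\Delta_\lambda(\beta^\lambda+v)\le\mu r^2/2\quad\Longrightarrow\quad\|v\|_\Sigma\le r.\tag{A.1}$$
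Take $r=r_\lambda$. For $v\in\mathcal K_\lambda$ we also get
$$\|v_{W_\lambda^c}\|_1\le\frac{\mu r^2}{2\gamma\lambda}\le\frac r2\sqrt{\frac\nu{\log p}}.$$

Let $\Pi$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_j:j\in W_\lambda\}$. Then
$$\langle g,\Sigma^{1/2}v\rangle\le\|\Pi g\|_2\|v\|_\Sigma+\|v_{W_\lambda^c}\|_1\max_j|\langle g,(I-\Pi)\Sigma^{1/2}e_j\rangle|.$$
We have $\mathbb E\|\Pi g\|_2\le\sqrt k\le\sqrt\nu$. The variables in the maximum have variance at most one, so the maximum has expectation at most $\sqrt{2\log(2p)}\le2\sqrt{\log p}$. The width bound follows. ∎

### A.2 Proof of Lemma 3.6

The value $V(\lambda)=F_\lambda(\beta^\lambda)$ is nondecreasing and lies in $[R(\beta^*),R(0)]$. Let $0\le\lambda'<\lambda$ and $\delta=\beta^\lambda-\beta^{\lambda'}$. Since
$$\Delta_{\lambda'}(\beta^\lambda)\le V(\lambda)-V(\lambda')\le\mu\bar r^2/4,$$
(A.1) gives $\|\delta\|_\Sigma\le\bar r$. If $\beta^{\lambda'}$ has $k'$ nonzero entries, then
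$$\begin{aligned}\frac\mu2\|\delta\|_\Sigma^2&\le\Delta_{\lambda'}(\beta^\lambda)+\Delta_\lambda(\beta^{\lambda'})\\&=(\lambda-\lambda')\big(\|\beta^{\lambda'}\|_1-\|\beta^\lambda\|_1\big)\le(\lambda-\lambda')\sqrt{k'/\kappa}\,\|\delta\|_\Sigma.\end{aligned}$$
Taking $\lambda'=0$ proves the first claim. In general $k'\le k$, so
$$\|\beta^{\lambda'}\|_1-\|\beta^\lambda\|_1\le\frac{2k(\lambda-\lambda')}{\mu\kappa}.\tag{A.2}$$

Because $F_\lambda(\beta)$ is affine in $\lambda$,
$$\Delta_{\lambda-h}(\beta)+\Delta_{\lambda+h}(\beta)=2\Delta_\lambda(\beta)+J,\qquad J=2V(\lambda)-V(\lambda-h)-V(\lambda+h).$$
Monotonicity of $V$ gives $J\le V(\lambda)-V(\lambda-h)\le\mu\bar r^2/4$. Bounding $V(\lambda)$ by $F_\lambda(\beta^{\lambda\pm h})$ and using (A.2) gives
$$J\le h\big(\|\beta^{\lambda-h}\|_1-\|\beta^{\lambda+h}\|_1\big)\le\frac{4kh^2}{\mu\kappa}.$$
The claim follows since $\Delta_{\lambda+h}\ge0$. ∎

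### A.3 Proof of Lemma 3.7

Let $P$ denote expectation, and let $P_n$ and $P_N$ denote averages over the master's sample and the full sample. We use the following bound of Dirksen (2015, Section 5). Suppose a class $\mathcal H$ has $\sup_{h\in\mathcal H}\|h\|_{\psi_2}\le b$, and let $G=\gamma_2(\mathcal H,\|\cdot\|_{\psi_2})$ be Talagrand's functional. For $\nu\ge1$, with probability at least $1-e^{-\nu}$,
$$\sup_{h\in\mathcal H}|(P_n-P)h^2|\lesssim\frac{G^2}n+\frac{bG}{\sqrt n}+b^2\sqrt{\frac\nu n}+\frac{b^2\nu}n.\tag{A.3}$$
We also use the majorizing measure theorem: the $\gamma_2$ functional of a Euclidean set is at most a universal constant times its Gaussian width (Talagrand, 2014).

Write $r=r_\lambda$ and $\mathcal K=\mathcal K_\lambda$, and define
$$f^\circ=\ell'(y,\langle\mathbf x,\beta^\lambda\rangle),\qquad f_u=\ell'(y,\langle\mathbf x,\beta^\lambda+u\rangle)-f^\circ,\qquad g_v=\langle\mathbf x,v\rangle.$$
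The maps $u\mapsto f_u/L$ and $v\mapsto g_v$ vanish at zero and are $K$-Lipschitz from $\|\cdot\|_\Sigma$ to $\|\cdot\|_{\psi_2}$. Also
$$\|f^\circ\|_{\psi_2}\le B:=\sigma+LK\|\beta^\lambda-\beta^*\|_\Sigma.$$
By Lemma 3.5, each of the classes
$$\{f_u/L\pm g_v:u,v\in\mathcal K\},\qquad\{rf^\circ/B\pm g_v:v\in\mathcal K\}$$
has $b\lesssim r$ and $G\lesssim r\sqrt\nu$, with constants depending on $K$. Apply (A.3) to the first pair of classes with both samples, and to the second pair with the full sample. By polarization, with probability at least $1-6e^{-\nu}$, all $u,v\in\mathcal K$ satisfy
$$\begin{gathered}\max\big\{|(P_n-P)f_ug_v|,\ |(P_N-P)f_ug_v|\big\}\le C'r^2\sqrt{\nu/n},\\|(P_N-P)f^\circ g_v|\le C'Br\sqrt{\nu/N},\end{gathered}\tag{A.4}$$
where $C'$ depends only on $L$ and $K$.

Recall that $\nu/n\le c$. If $r=\bar r$, then Lemma 3.6 and $\sigma\le\bar r$ give $B\sqrt{\nu/N}\le(1+LK)\sqrt c\,r$. Otherwise, Lemma 3.6 and the hypotheses on $\underline\lambda$ and $N$ give
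$$\frac Br\sqrt{\frac\nu N}=\frac{\mu B}{\gamma\lambda}\sqrt{\frac{\log p}N}\le\frac\mu C+\frac{2LK}{\sqrt C}.$$
Choose $c$ small and $C$ large enough that both right sides in (A.4) are at most $\mu r^2/128$.

Let the current point be $\beta^\lambda+e$ with $e\in\mathcal K$, and let $Q$ be the objective in (2.1). The function $Q-F_\lambda$ is differentiable, and
$$\langle\nabla(Q-F_\lambda)(\beta^\lambda+u),v\rangle=(P_n-P)(f_u-f_e)g_v+(P_N-P)(f_e+f^\circ)g_v.$$
The set $\mathcal K$ is convex and compact, with zero in its interior. Integrating along $u=\tau v$ for $\tau\in[0,1]$ gives
$$\big|Q(\beta^\lambda+v)-Q(\beta^\lambda)-\Delta_\lambda(\beta^\lambda+v)\big|\le\mu r^2/32\qquad(v\in\mathcal K).\tag{A.5}$$
On the boundary of $\mathcal K$ the gap equals $\mu r^2/2$, so $Q(\beta^\lambda+v)>Q(\beta^\lambda)$ there. By convexity of $Q$, the same holds outside $\mathcal K$. Thus $Q$ attains its minimum, and only in $\beta^\lambda+\mathcal K$. Applying (A.5) at a minimizer finishes the proof. ∎

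### A.4 Proof of Theorem 3.4

Work on the event that Lemma 3.7 holds for $\lambda_1,\dots,\lambda_T$, and write $r_t=r_{\lambda_t}$. We show by induction that
$$\Delta_{\lambda_t}(\widehat\beta_t)\le\mu r_t^2/32.$$
At $t=0$ the gap is zero, because $\overline\lambda\ge\|\nabla R(0)\|_\infty$.

For the inductive step, apply Lemma 3.6 with $h=\lambda_t-\lambda_{t+1}=\eta\lambda_{t+1}$. By the bound on $\eta$, the minimum in that lemma is at most $\mu r_{t+1}^2/4$. Since $r_t\le2r_{t+1}$,
$$\Delta_{\lambda_{t+1}}(\widehat\beta_t)\le\frac{\mu r_t^2}{16}+\frac{\mu r_{t+1}^2}4\le\frac{\mu r_{t+1}^2}2.$$
Lemma 3.7 completes the step. That lemma is uniform in the current point, so reusing the data across rounds causes no difficulty.

Now let $\lambda=\lambda_T\le2\underline\lambda$ and $v=\widehat\beta_T-\beta^\lambda$. Lemma 3.5 and $\nu\le k\log p$ give
$$\|v\|_2\le\frac{\lambda\sqrt k}{\mu\sqrt\kappa},\qquad\|v\|_1\le\sqrt k\,\|v\|_2+\frac{k\lambda}{2\mu}.$$
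The vector $\beta^\lambda-\beta^*$ has at most $2k$ nonzero entries. By Lemma 3.6, its $\ell_2$ norm is at most $2\lambda\sqrt s/(\mu\kappa)$. Both claims follow from the triangle inequality and $\kappa\le1$. ∎

### A.5 Proofs of Lemma 4.1 and Corollary 4.4

Since $\nabla R(\beta^*)=0$, the Cauchy–Schwarz inequality gives $\langle\nabla R(\beta^\lambda),u\rangle\le L\|\beta^\lambda-\beta^*\|_\Sigma\|u\|_\Sigma$ for every $u$. By Lemma 3.6, whose first claim does not use Assumption 3.3,
$$\|\nabla R(\beta^\lambda)\|_2^2\le\frac{4L^2\phi s\lambda^2}{\mu^2\kappa}.$$
So at most $k$ coordinates exceed $\lambda/2$ in absolute value. Also $k\ge s$, since $L\ge\mu$ and $\phi\ge\kappa$. This proves Lemma 4.1.

For Corollary 4.4 it remains to verify Assumption 3.2. Suppose $\|\beta\|_\Sigma\le b$. The Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb E\big[\langle\mathbf x,v\rangle^2\,\mathbf 1\{|\langle\mathbf x,\beta\rangle|>8K^2b\}\big]\le\tfrac12\|v\|_\Sigma^2.$$
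As $\ell''(y,u)\ge e^{-|u|}/4$, we obtain $\nabla^2R(\beta)\succeq h(b)\Sigma$ with $h(b)=e^{-8K^2b}/8$. By convexity, for every $v$,
$$R(\beta+v)-R(\beta)-\langle\nabla R(\beta),v\rangle\ge\tfrac12h(b+1)\min\{\|v\|_\Sigma^2,\|v\|_\Sigma\}.$$
Apply this at $\beta^*$ and use $R(\beta^\lambda)-R(\beta^*)\le R(0)=\log2$. It shows that
$$\|\beta^\lambda\|_\Sigma\le b_1:=B_*+1+2/h(B_*+1)\qquad\text{for all }\lambda\ge0.$$
Now apply it at $\beta^\lambda$. Assumption 3.2 follows with $\bar r=4/h(b_1+1)\ge1$ and $\mu=h(b_1+1)/\bar r$, for which $\mu\bar r^2=4$. ∎

### A.6 Proofs of Theorem 4.3 and Proposition 5.1

Let $A=(\mathbf X_1^S)^\top\mathbf X_1^S/n$ and $H=(\mathbf X^S)^\top\mathbf X^S/N$. The extreme singular values of an $n\times s$ standard Gaussian matrix are $\sqrt n\pm\sqrt s+o(\sqrt n)$ with high probability (see Vershynin, 2012). Thus the extreme eigenvalues of $\Sigma_{SS}^{-1}A$ tend to $a^2$ and $(2-a)^2$, and those of $\Sigma_{SS}^{-1}H$ tend to one. Since $a^{-2}+(2-a)^{-2}\ge2$, with high probability
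$$q:=\|I-A^{-1/2}HA^{-1/2}\|_{\rm op}=a^{-2}-1+o(1),\qquad(\kappa a^2-o(1))I\preceq A\preceq5H.$$
For Theorem 4.3, the limit of $q$ is less than one, and (4.3) and (4.4) imply $\eta\to0$.

*The restricted iteration.* Let $b_t\in\mathbb R^S$ be the iterates obtained by minimizing (2.2) over vectors supported in $S$. Set $b_{-1}=b_0=0$ and $d_t=b_t-b_{t-1}$. There are $z_t\in\partial\|b_t\|_1$ with
$$Ad_t+\nabla_S\mathcal L(b_{t-1})+\lambda_tz_t=0.\tag{A.6}$$
This includes $t=0$, because $\overline\lambda\ge\|\nabla\mathcal L(0)\|_\infty$. Subtracting consecutive equations gives
$$Ad_{t+1}=(A-H)d_t+\eta\lambda_{t+1}z_t-\lambda_{t+1}(z_{t+1}-z_t).$$
Take the inner product with $d_{t+1}$ and use $\langle z_{t+1}-z_t,d_{t+1}\rangle\ge0$. This yields
$$\frac{\|d_{t+1}\|_A}{\lambda_{t+1}}\le q(1+\eta)\frac{\|d_t\|_A}{\lambda_t}+\eta\|z_t\|_{A^{-1}}.$$
Here $\|z_t\|_{A^{-1}}\le(1+o(1))\sqrt{s/\kappa}/a$. Summing the geometric series gives, uniformly in $t$,
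$$\|d_t\|_A\le(1+o(1))\frac{\eta\lambda_t\sqrt{s/\kappa}}{2a-1/a}.\tag{A.7}$$
Together with (A.6), this gives $\|\nabla_S\mathcal L(b_{t-1})\|_{H^{-1}}=O(\lambda_t\sqrt s)$. Splitting the residual along the column space of $\mathbf X^S$ and its orthogonal complement,
$$\frac{\|\mathbf X^Sb_{t-1}-\mathbf y\|_2}{\sqrt N}\le\frac{\|\xi\|_2}{\sqrt N}+\|\nabla_S\mathcal L(b_{t-1})\|_{H^{-1}}\le(1+o(1))\sigma+O(\lambda_t\sqrt s).\tag{A.8}$$

*The other coordinates.* The gradient at $b_t$ of the smooth part of the $t$-th objective is $\mathbf X^\top w_t$, where
$$w_t=\frac{\mathbf X^Sb_{t-1}-\mathbf y}N+\frac1n\begin{pmatrix}\mathbf X_1^Sd_t\\0\end{pmatrix}.$$
The vectors $w_t$ depend only on $(\mathbf X^S,\xi)$. For $j\notin S$, write $\mathbf X^j=\mathbf X^S\Sigma_{SS}^{-1}\Sigma_{Sj}+E_j$. The vector $E_j$ is independent of $(\mathbf X^S,\xi)$ and has i.i.d. centered Gaussian entries of variance at most one. By (A.6) and (4.2),
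$$|\langle\mathbf X^j,w_t\rangle|\le(1-\gamma)\lambda_t+|\langle E_j,w_t\rangle|.$$
Condition on $(\mathbf X^S,\xi)$ and use the tail bound $\mathbb P(|g|>x)\le e^{-x^2/2}/x$. With high probability, $|\langle E_j,w_t\rangle|\le\|w_t\|_2\sqrt{2\log(pT)}$ for all $j\notin S$ and $1\le t\le T$. By (A.7), (A.8) and (4.4),
$$\frac{|\langle E_j,w_t\rangle|}{\lambda_t}\le(1+o(1))\Big((1-\varepsilon)\gamma+\frac{\sqrt2\,\varepsilon\gamma}4\Big)+O\Big(\sqrt{\frac{s\log p}N}\Big)<\gamma.$$

The optimality conditions outside $S$ therefore hold strictly. All minimizers of (2.2) share the fit $\mathbf X_1\beta$, and hence the gradient, so all are supported in $S$. Since $A\succ0$, induction on $t$ shows that $b_t$ is the unique minimizer in round $t$.

*The error.* We have
$$b_T-\beta_S^*=d_T+H^{-1}\nabla_S\mathcal L(b_{T-1})+H^{-1}(\mathbf X^S)^\top\xi/N.$$
The first two terms have $H$-norm $O(\lambda_T\sqrt s)$. The squared $H$-norm of the third is distributed as $\sigma^2\chi_s^2/N$. Since $H\succeq(\kappa-o(1))I$ and $\lambda_T\le(1+\eta)\underline\lambda$, the $\ell_2$ bound follows. The $\ell_1$ bound follows because the error is supported in $S$. This proves Theorem 4.3.

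*Instability.* If $\rho>\rho_*$, then $I-A^{-1}H$ has an eigenvalue $\theta=1-a^{-2}+o(1)<-1$. Let $v$ be a corresponding eigenvector, extended by zero outside $S$. For small $|\delta|$, the point $\widehat\beta+\theta\delta v$ has the signs of $\widehat\beta$. It satisfies the optimality conditions on $S$ for the round started at $\widehat\beta+\delta v$, because $(\theta-1)Av+Hv=0$. The conditions outside $S$ remain strict by continuity, and uniqueness follows as above. This proves Proposition 5.1. ∎

### A.7 Proofs of Theorem 5.2, Corollary 5.3 and Proposition 5.4

We first show that, with high probability,
$$\|\mathbf X^\top w\|_\infty\ge\omega\|w\|_2\quad\text{for all }w\in\mathbb R^N,\qquad\omega=(1-o(1))\sqrt{2\log p},\tag{A.9}$$
$$\frac{\|\mathbf X_1v\|_2}{\sqrt n}\le4\max\Big\{\|v\|_2,\sqrt{\frac{\log p}n}\,\|v\|_1\Big\}\quad\text{for all }v\in\mathbb R^p.\tag{A.10}$$
Both follow from the comparison inequalities of Gordon (1985). These state that for any norm with $\|x\|\le b\|x\|_2$ and any bounded set $U\subset\mathbb R^p$ containing zero,
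$$\mathbb E\min_{\|w\|_2=1}\|\mathbf X^\top w\|\ge\mathbb E\|g\|-b\sqrt N,$$
$$\mathbb E\sup_{v\in U}\|\mathbf X_1v\|_2\le\sqrt n\sup_{v\in U}\|v\|_2+\mathbb E\sup_{v\in U}\langle g,v\rangle.$$

For (A.9), let $\|x\|$ be the average of the $N$ largest values $|x_j|$. Then $b=N^{-1/2}$ and $\|x\|\le\|x\|_\infty$. For fixed $\delta\in(0,1)$, the number of $j$ with $|g_j|\ge\sqrt{2(1-\delta)\log p}$ is binomial with mean $p^{\delta-o(1)}\gg N$. Hence $\mathbb E\|g\|\ge(1-o(1))\sqrt{2\log p}$.

For (A.10), let $U$ be the set where the maximum on the right is at most one. The expected supremum is then at most $3\sqrt n$. The minimum and the supremum are both $1$-Lipschitz functions of the design, so Gaussian concentration proves the two claims.

By (A.10) and (5.1), every accurate $\beta$ satisfies $\|\mathbf X_1(\beta-\beta^*)\|_2=o(\sqrt n)$. With high probability we also have $\|\mathbf X_1\beta^*\|_2=(1+o(1))\sqrt n$ and $\|\mathbf y_1\|_2\le2\sqrt n$.

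*The master's fitted values move slowly.* Optimality in (2.2) gives $\|\mathbf X^\top w_t\|_\infty\le\lambda_t$, where
$$w_t=\frac{\mathbf X\widehat\beta_{t-1}-\mathbf y}N+\frac1n\begin{pmatrix}\mathbf X_1(\widehat\beta_t-\widehat\beta_{t-1})\\0\end{pmatrix}.$$
By (A.9), $\|w_t\|_2\le\lambda_t/\omega$. Put $f_t=\mathbf X_1(\widehat\beta_t-\widehat\beta_0)$, and let $w_t'$ consist of the first $n$ entries of $w_t$. Then
$$f_t=\Big(1-\frac1m\Big)f_{t-1}+\frac{\mathbf y_1-\mathbf X_1\widehat\beta_0}m+nw_t'.$$
For either initialization, $\|\mathbf y_1-\mathbf X_1\widehat\beta_0\|_2\le\|\mathbf y_1\|_2$. Therefore
$$\frac{\|f_T\|_2}{\sqrt n}\le\frac{2T}m+\frac{\sqrt n}\omega\sum_{t=1}^T\lambda_t.\tag{A.11}$$
If $\widehat\beta_0=0$ and $\widehat\beta_T$ is accurate, the left side is $1+o(1)$. This proves (5.2).

If all $\lambda_t\le\overline\lambda$, then (5.3) follows because $1/m=o(\sqrt{n/(s\log p)})$. For a nonincreasing schedule, the initial rounds with $\lambda_t>\overline\lambda$ leave the iterate at zero and can be discarded.

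*Local initialization.* By (A.11), it suffices to show that $h=\mathbf X_1(\widehat\beta_0-\beta^*)/\sqrt n$ has norm greater than $1/4$. Suppose it does not. Put $u=\mathbf X_1\beta^*/\sqrt n$ and $\zeta=\mathbf y_1/\sqrt n-u$. With high probability these vectors have norms $1+o(1)$ and inner product $o(1)$. Let $\lambda_0$ be the local penalty. The optimality conditions of the local lasso, together with (A.9), give
$$\lambda_0\ge\frac{\|\mathbf X_1^\top(\zeta-h)\|_\infty}{\sqrt n}\ge\Big(\frac34-o(1)\Big)\sqrt{\frac{2\log p}n},$$
$$\lambda_0\|\widehat\beta_0\|_1=\langle\zeta-h,u+h\rangle\le\frac12+o(1).$$
Given $u$, the vector $\mathbf X_1^\top u$ is Gaussian with mean $\sqrt n\|u\|_2^2\beta^*$ and coordinate variances at most $\|u\|_2^2$. Since $n/s=o(\log p)$, we have $\|\mathbf X_1^\top u\|_\infty\le(1+o(1))\sqrt{2\log p}$ with high probability. Consequently
$$\frac34-o(1)\le\langle u,u+h\rangle\le(1+o(1))\sqrt{\frac{2\log p}n}\,\|\widehat\beta_0\|_1.$$
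The last three displays imply $9/16\le1/2+o(1)$, a contradiction. This proves Theorem 5.2.

*Corollary 5.3.* The first part is Theorem 4.3 with $a=\kappa=\gamma=1$ and $\varepsilon=1-\alpha$. For the second, note that $\sum_{t\ge1}\lambda_t\le\overline\lambda/\eta$. Also $T=o(m)$, because
$$m=\frac N{s\log p}\cdot\frac{s\log p}n$$
and both factors diverge. At every round of the run, the left side of (5.2) is therefore at most $1/\alpha+o(1)$. So no iterate is accurate.

*Proposition 5.4.* By duality, (A.9) implies that the image of the unit $\ell_1$ ball under $\mathbf X_1$ contains the Euclidean ball of radius $\omega$. Hence there is $v$ with $\mathbf X_1v=\mathbf X_1\beta^*$ and
$$\|v\|_1\le\|\mathbf X_1\beta^*\|_2/\omega=o(\sqrt s).$$
The objective (2.2) is at least $\frac12\lambda_{t+1}\|\beta\|_1$ at every $\beta$, and at most $\frac32\lambda_{t+1}\|v\|_1$ at $v$. Thus $\|\widehat\beta_{t+1}\|_1\le3\|v\|_1=o(\sqrt s)$. It follows that $\langle\widehat\beta_{t+1},\beta^*\rangle=o(1)$, while $\|\beta^*\|_2=1$. ∎
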